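# How Much Truncation Does It Take to Keep the KV Cache Full?

Claude

*Autonomous unpublished manuscript*

**Abstract** | Stochastic Truncated On-Policy Distillation (STOPD) draws a random cutoff for each student rollout before generating it. Its time model assumes that a large batch keeps the key–value (KV) cache full, so that the generation speedup equals the reduction in KV area. We determine how closely this assumption can be met by a cache that holds $m$ max-length rollouts. Our model has continuous time, large batches, short prompts, independent lengths with a known smooth positive termination rate, no pausing, and evictions charged per token. We measure overhead as idle cache plus eviction charges. For uniform cutoffs, the optimal overhead is $\Theta((m\log^2m)^{1/3})$. No cutoff law that allows half the rollouts to reach half the max length has overhead of smaller order. If at most a fraction $\epsilon$ of rollouts receive a cutoff, and the mean cut is at most a fraction $D\le1/4$ of the max length, the optimal overhead is
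$$\min\big\{\sqrt m,\ \max\{(m/\epsilon)^{1/3},\,1/D\}\big\}$$
up to a factor $m^{o(1)}$. Thus completing every rollout costs $m^{1/2+o(1)}$. Skipping a fraction of about $m^{-1/3}$ of the tokens is necessary and sufficient to reach the cube-root floor, and it can be done with weights at most two.

## 1. Introduction

On-policy distillation (OPD) spends much of its time generating student rollouts. Zhang et al. (2026) reduce this cost with STOPD, which stops each rollout at a cutoff sampled in advance and restores the expected gradient sum by inverse-probability weighting (IPW). They explain the resulting speedup through the KV area, the total cached context processed during decoding. If queued rollouts keep a cache of $Q$ tokens full, the number of decoding rounds is the area divided by $Q$. The area ratio between Vanilla OPD and STOPD is then the upper end of their predicted range of speedups.

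Keeping the cache full is itself a control problem. Running rollouts grow and end at unpredictable times. A new rollout with a short prompt occupies almost no memory, so it cannot fill a gap quickly. If it later reaches the max length, it releases a large amount of memory at once. This raises the question: *how full can any scheduler keep the cache, and how does the answer depend on the amount of truncation?*

We answer it in the model of Section 3.1. The model assumes large batches, prompts of at most $m^{-1/3}$ times the max length, independent lengths with a known smooth positive termination rate, no pausing, and a charge for each evicted token. Here $m$ is the cache size in max-length rollouts. An overhead of $\mathcal W$ means that decoding takes $1+\mathcal W/m$ times the full-cache number of rounds, counting eviction charges.

| Cutoffs | Optimal overhead |
|---|---|
| None (Vanilla OPD) | $m^{1/2+o(1)}$ |
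| Best law cutting a fraction $m^{-b}$ of rollouts, $0\le b\le\frac12$ | $m^{(1+b)/3+o(1)}$ |
| Best law with mean cut $m^{-b}$ of the max length, $\frac13\le b\le\frac12$ | $m^{b+o(1)}$ |
| Uniform (STOPD) | $\Theta((m\log^2m)^{1/3})$ |

The lower bounds cover all adaptive schedulers in the model, including those that know every cutoff in advance. The upper bounds come from a feedback scheduler that changes only when rollouts run, so the gradient estimator is unaffected.

The full-cache assumption is therefore correct to first order, and the second-order term favors truncation. Cutoffs known in advance let a scheduler cancel the delayed effects of its own corrections. With optimal scheduling, STOPD slightly exceeds the area ratio. Among laws that allow half the rollouts to reach half the max length, its overhead has the best possible order. A much milder truncation rule attains the same order.

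## 2. Related Work

**Random truncation.** Debiasing a randomly stopped sum is classical (McLeish, 2011; Beatson and Adams, 2019). Random prefixes with reweighting have been used for language-model training by Sang et al. (2026), Hwang and Kim (2026), and Zhang et al. (2026). These works weigh variance against computation. We study the effect of the cutoff law on scheduling.

**KV-cache scheduling.** Jaillet et al. (2025) and Feng et al. (2026) give constant-factor latency guarantees, the latter through an area lower bound. Nie et al. (2026) show that free swapping permits throughput within one request's memory of the area bound. Dong and Cao (2026) limit the admission rate and bound the overflow probability in terms of a memory margin.

The closest work is Ao et al. (2026). In a deterministic model, they show that greedy admission is unstable for identical lengths because a completion frees more memory than an admission takes. They also show that mixing lengths can stabilize it. This amplification is the mechanism behind our second lower bound. We are not aware of earlier work giving the cube-root rate or the trade-off in the amount of truncation.

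**Techniques.** Inverting a system with two filters is the idea of multichannel deconvolution (Miyoshi and Kaneda, 1988). The exponent $1/3$ comes from balancing Brownian fluctuations against a parabola, as in Groeneboom (1989).

## 3. Cache Overhead of Random Truncation

Section 3.1 defines the model and Section 3.2 describes the scheduler. Section 3.3 states the bounds, and Section 3.4 converts them into token and time savings.

### 3.1. Decoding Model

Let $L$ be the max length. We measure time in units of $L$ rounds and memory in units of $L$ tokens, and treat both as continuous. The cache size is $m=Q/L$. A batch has $B$ rollouts and satisfies four conditions.

1. **Prompts.** All prompts have length $P$, where $0\le P\le m^{-1/3}$. For $L=16{,}384$ and $m=64$, this allows up to 4,096 tokens.
2. **Lengths.** The natural lengths $T_i\in(0,1]$ are i.i.d. Put $\bar F(a)=\exp(-\int_0^a\eta)$. Then $\Pr(T_i>a)=\bar F(a)$ for $a<1$, and $\Pr(T_i=1)=\bar F(1)>0$. The rate $\eta$ is fixed, positive, continuously differentiable on $[0,1]$, and known to the scheduler.
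3. **Cutoffs.** The cutoffs $S_i\in(0,1]$ are i.i.d. with law $\nu$, independent of the lengths, and known at time zero. The law may depend on $m$ and satisfies $\Pr(S\ge1/2)\ge1/2$. Rollout $i$ must be generated to length $M_i=\min(T_i,S_i)$.
4. **Scheduling.** The *age* of a rollout is its generated length. An active rollout of age $a$ occupies $P+a$ and ages at unit rate. The scheduler may start, evict, or resume rollouts finitely many times, using the past and private randomness. An evicted rollout keeps its tokens and occupies no cache. The active memory $U(t)$ must never exceed $m$.

Let $R$ be the finishing time, and let $\mathcal E$ be the sum of $P+a$ over all evictions. The KV area $\mathcal A=\int U$ does not depend on the schedule. Its mean is $B\alpha$, where $\alpha=\mathbb E[PM+M^2/2]$. The optimal overhead is

$$
\mathcal W(\nu)=\limsup_{B\to\infty}\ \inf_{\text{schedulers}}\ \frac{m}{B\alpha}\,\mathbb E\big[mR-\mathcal A+\mathcal E\big].
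$$

The term $mR-\mathcal A$ is the idle area. The term $\mathcal E$ charges $1/m$ of a round for each recomputed token. Any other fixed positive multiple of this charge changes only constants. Our lower bounds also hold with $\liminf$.

Throughout, $m$ is sufficiently large. The constants $c,C>0$ depend only on $\eta$, unless a subscript shows otherwise.

### 3.2. Scheduling Procedure

Let $q$ be the quantile function of $\nu$. Give each rollout a uniform label $\xi\in[0,1]$ such that its cutoff is $q(\xi)$. Define

$$
k(a)=(P+a)\bar F(a)\mathbf 1_{[0,1)}(a),\qquad k_\xi(a)=k(a)\mathbf 1\{a<q(\xi)\}.
$$

Thus $k_\xi(a)$ is the expected memory, at time $a$ after its start, of an uninterrupted rollout with label $\xi$.

The scheduler opens *slots* at a controlled intensity $\lambda(t,\xi)$. A slot is a bookkeeping copy of a rollout with label $\xi$. While a real rollout runs in it, the two share their natural termination. Otherwise the scheduler simulates that termination at rate $\eta$. Let $V(t)$ be the total slot memory. The feedback signal is

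$$
X(t)=V(t)-\int_0^t\!\!\int_0^1\lambda(s,\xi)\,k_\xi(t-s)\,d\xi\,ds, \tag{1}
$$

with $X(t)=0$ for $t<0$.

**Algorithm 1** Cutoff-aware admission.

*Require:* a causal filter $\gamma(u,\xi)$, a base rate $\lambda_0$, and an integer $n$.

1. Split the label interval into $n$ equal cells.
2. For $\lceil B/((\lambda_0-2)m)\rceil$ epochs, each starting empty with its own clock $t\in[0,m+1]$:
   - Compute $z_\xi=\gamma(\cdot,\xi)*X$.
   - Open slots at intensity $\lambda(t,\xi)=\lambda_0-z_\xi(t)$, clipped to $[0,2\lambda_0]$.
   - For $t\le m$, assign to each new slot in cell $l+1$ a waiting rollout from cell $l$, if one exists, and start it.
   - If $V$ reaches $m-1$, evict all active rollouts. Set them aside, together with any rollouts assigned later in this epoch.
3. Finish all remaining rollouts in groups of $\lfloor m/2\rfloor$.

The filter cancels the fluctuations of $X$ at time scales above a parameter $\delta$. Appendix A constructs it for the uniform law and for the *late-window law*

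$$
\nu_{\epsilon,\delta}=(1-\epsilon)\,(\text{point mass at }1)+\epsilon\,\mathrm{Uniform}[1-\delta,1].
$$

### 3.3. Overhead Bounds

**The cube-root floor.** Over a time $\delta$, natural terminations move the memory unpredictably by about $\sqrt{m\delta}$. Rollouts young enough to respond hold only about $m\delta^2$. The difference is largest at $\delta\asymp m^{-1/3}$, and the need to make evictions rare adds a logarithm.

**Theorem 1 (Cube-root law).** *Under conditions 1–4, every cutoff law satisfies*
$$\mathcal W(\nu)\ge c\,(m\log^2m)^{1/3}.$$
*The uniform law satisfies $\mathcal W\le C(m\log^2m)^{1/3}$. So does STOPD's blockwise law, if its block width $K$ divides $L$ and $K/L\le m^{-2/3}$.*

**Little or no truncation.** A correction made by starting more full-length rollouts returns, amplified, when they reach the max length. Cancelling this echo requires rollouts with earlier cutoffs.

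For $\epsilon\in[0,1]$ and $D\in[0,1/4]$, let $\mathcal W^*(\epsilon,D)$ be the infimum of $\mathcal W(\nu)$ over laws with
$$\Pr(S<1)\le\epsilon,\qquad \mathbb E(1-S)\le D.$$
These laws satisfy condition 3 by Markov's inequality. The mean cut $\mathbb E(1-S)$ is comparable to the fraction of tokens skipped, because $\mathbb E(T-S)^+$ lies between $\bar F(1)\,\mathbb E(1-S)$ and $\mathbb E(1-S)$.

**Theorem 2 (Truncation–overhead trade-off).** *Assume conditions 1–4. With the convention $1/0=\infty$, put*
$$w=\min\big\{\sqrt m,\ \max\{(m/\epsilon)^{1/3},\,1/D\}\big\}.$$
*For every $\beta\in(1/3,1/2)$ and $m\ge m_\beta$, uniformly in $\epsilon$ and $D$,*
$$c_\beta\min\{w,m^\beta\}\ \le\ \mathcal W^*(\epsilon,D)\ \le\ C\,w\log m.$$

The bounds match within one logarithm when $w\le m^\beta$ for a fixed $\beta<1/2$. They match within $m^{o(1)}$ everywhere. Vanilla OPD is the case $\epsilon=D=0$.

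### 3.4. Token and Time Savings

**Token savings.** Take the late-window law with $\epsilon=1/2$ and $\delta=C(\log m/m)^{1/3}$. By Proposition A.3, it attains the optimal order in Theorem 1. It skips an $O((\log m/m)^{1/3})$ fraction of the tokens. Conversely, Theorem 2 shows that attaining this order requires skipping a fraction $\Omega((m\log^2m)^{-1/3})$.

The inclusion probability $p(a)=\Pr(S>a)$ of this law is at least $1/2$, so its IPW weights are at most two. In continuous time, the variance profile of Zhang et al. is
$$v(T)=\int_0^T2(T-a)\big(p(a)^{-1}-1\big)\,da.$$
It is at most $\delta^2$ for this law, whereas $v(1)=1$ for uniform cutoffs. The cube-root overhead is therefore available with vanishing truncation variance, although the first-order token savings of STOPD are given up.

**Time savings.** Zhang et al. charge $\phi$ per round and $\psi$ per context token processed. Adding the eviction charge gives the decoding time

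$$
\phi L\Big(R+\frac{\mathcal E}{m}\Big)+\psi L^2\mathcal A
=\frac{\phi L}{m}\Big[\Big(1+\frac{\psi Q}{\phi}\Big)\mathcal A+(mR-\mathcal A+\mathcal E)\Big].
$$

Hold $\psi Q/\phi$ fixed and schedule both methods optimally. By Theorems 1 and 2, the large-batch speedup of uniform truncation over Vanilla OPD is

$$
\frac{\alpha^{\rm V}}{\alpha^{\rm S}}\,\big(1+m^{-1/2+o(1)}\big),
$$

where $\alpha^{\rm V}/\alpha^{\rm S}$ is the KV-area ratio. The speedup exceeds the area ratio for large $m$, and the exponent of the excess is sharp.

## 4. Discussion

**Scope.** The results concern second-order terms, with $B\to\infty$ taken before $m\to\infty$. The constants are not optimized, and we report no experiments. The sizes of these effects on current hardware remain to be measured.

**Remaining gaps.** Theorem 2 leaves a logarithmic gap, which widens to $m^{o(1)}$ near $w=\sqrt m$. We do not treat long prompts, pausing a rollout in the cache, or learning $\eta$.

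**Cutoffs chosen during generation.** The floor in Theorem 1 uses the fact that a rollout must eventually reach its presampled cutoff. A method that truncates and reweights in response to cache pressure is not covered, and may do better.

## 5. Conclusion

In our model, no scheduler meets the full-cache prediction exactly. The optimal overhead is about $\sqrt m$ for complete rollouts and about $m^{1/3}$ for STOPD's uniform cutoffs. Theorem 2 gives the exponents in between. Skipping a vanishing fraction of the tokens, about $m^{-1/3}$, is enough to reach the floor.

## A. Upper Bounds

We reduce the analysis of Algorithm 1 to a deterministic filtering problem, and then solve that problem for two cutoff laws. Write $\mathsf e_a$ for the unit point mass at $a$. The conditions imply
$$c\le\alpha=\int_0^1\!\!\int k_\xi(a)\,da\,d\xi\le3/2.$$

### A.1. From filters to schedules

Call a measurable signal $x:(-\infty,m+1]\to[-1,1]$ *$\delta$-regular* if it vanishes at negative times and $|x(t)-x(s)|\le\sqrt\delta$ whenever $|t-s|\le\delta$. A *filter* is a measurable function $\gamma(u,\xi)$, supported on $0\le u\le2$, with $|\gamma|\le m^2$.

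**Lemma A.1 (Feedback scheduling).** *There is $c_0>0$ with the following property. Let $m^{-1/3}\le\delta\le1/2$. Suppose that for every $\delta$-regular $x$, the outputs $z_\xi=\gamma(\cdot,\xi)*x$ of a filter satisfy*

$$
|z_\xi|\le c_0\sqrt{m/\log m},\qquad
\Big|\int_0^1k_\xi*z_\xi\,d\xi-x\Big|\le C_0\sqrt\delta. \tag{2}
$$

*Then $\mathcal W(\nu)\le C_{C_0}\sqrt{m\delta\log m}$.*

*Proof.* **Regularity of the noise.** Fix any $\lambda_0\le m/\alpha$ and consider one epoch. Construct the slots by thinning a Poisson process of rate $2\lambda_0$, marked with labels and natural lengths. For the analysis only, reveal a slot's length $T$ when it opens. The intensity is still predictable. If $\widetilde N$ is the compensated point process, Eq. (1) becomes

$$
X(t)=\int g_t\,d\widetilde N,\qquad
g_t(s,\xi,T)=(P+t-s)\,\mathbf 1\{0\le t-s<\min(q(\xi),T)\}.
$$

In particular, $\mathbb EX(t)=0$ and $\mathbb EX(t)^2\le Cm$. As a function of $s$, $g_t$ is a translate of a fixed function bounded by $2$ with total variation at most $4$. Hence the predictable variation of $\int(g_t-g_{t'})\,d\widetilde N$ is at most $Cm|t-t'|$.

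We use the martingale Bernstein inequality (van de Geer, 1995). A martingale starting at zero, with jumps at most $b$ in size and predictable variation at most $s^2$, exceeds $\sqrt{2s^2r}+2br$ in absolute value at a given time with probability at most $2e^{-r}$. Take $r=15\log m$ and a grid of mesh $1/m$ on $[-1,m+1]$. Apply the inequality to $X$ at all grid points, and to its increments between grid points at most $2\delta$ apart.

Poisson tail bounds show, outside probability $m^{-11}$, that each grid cell contains $O(\log m)$ slot arrivals and departures and meets $O(m)$ live slots. Then $V$ varies by $O(\log m)$ within a cell. The integral in Eq. (1) varies by $O(1)$, because each $k_\xi$ has bounded variation.

Since $m\delta\ge\log m$, there is a constant $C_1$ such that, with probability at least $1-m^{-10}$,

$$
X/\Lambda\ \text{ is $\delta$-regular},\qquad \Lambda=C_1\sqrt{m\log m}.
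$$

Call such an epoch *good*.

**Memory and admission rate.** Set $c_0=1/(2C_1)$ and $\lambda_0=(m-2-C_0\Lambda\sqrt\delta)/\alpha$, so that $\lambda_0\ge m/2$. In a good epoch, Eq. (2) gives $|z_\xi|\le m/2$, and no clipping occurs. Equations (1) and (2) then give

$$
V(t)\le\lambda_0\alpha+X(t)-\int_0^1(k_\xi*z_\xi)(t)\,d\xi\le m-2.
$$

Thus good epochs have no evictions. Every assigned rollout has a cutoff no larger than its slot's, so $U\le V$. Upward jumps of $V$ are at most $1$, so the eviction rule keeps $U\le m$ in every epoch.

We have $\mathbb Ez_\xi(t)=0$ and $\mathbb Ez_\xi(t)^2\le Cm^5$. Clipping changes the intensity only in bad epochs, and by at most $|z_\xi|$. Cauchy–Schwarz gives $\mathbb E\lambda(t,\xi)\ge\lambda_0-1$.

**Counting rollouts.** The slot processes of different epochs are i.i.d. In each epoch, each label cell receives at least $(\lambda_0-1)m/n$ slots before time $m$ in expectation. By the law of large numbers, all but an expected $o(B)$ rollouts outside the top cell are assigned.

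Cauchy–Schwarz also bounds the expected number of slots in a bad epoch, counted as zero for a good one, by $Cm^{-3}$. So the expected number of rollouts set aside is $O(B/m^5)+o(B)$, and the same bound holds for $\mathbb E\mathcal E$. Each final group fits in the cache and takes at most one time unit. Therefore

$$
\mathbb ER\le\frac{B(m+1)}{(\lambda_0-2)m}+\frac{CB}{m}\Big(\frac1n+\frac1{m^5}\Big)+o(B).
$$

Substituting $\lambda_0$ gives

$$
\mathcal W\le C\big(C_0\Lambda\sqrt\delta+1+m/n\big). \tag{3}
$$

Take $n=\lceil m\rceil$. ∎

The zero filter satisfies Eq. (2) with $\delta=1/2$ and $C_0=\sqrt2$. Hence every law, including Vanilla OPD's, has

$$
\mathcal W\le C\sqrt{m\log m}. \tag{4}
$$

For the next two constructions, fix a smooth probability density $\varphi_1$ compactly supported in $(0,1)$, and put $\varphi(u)=\varphi_1(u/\delta)/\delta$. The derivatives of $\varphi$ integrate to zero. So every $\delta$-regular $x$ satisfies

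$$
|\varphi*x-x|\le\sqrt\delta,\qquad |(\varphi*x)^{(l)}|\le C\delta^{1/2-l}\quad(l=1,2). \tag{5}
$$

### A.2. Uniform cutoffs

**Proposition A.2.** *The upper bounds in Theorem 1 hold.*

*Proof.* Here $q(\xi)=\xi$. Fix a smooth function $\zeta$ on $[0,1]$ that equals $1$ near zero and vanishes near one. On $[0,1]$ define

$$
h_1(a)=(P+a)\zeta(a),\qquad h_2=h_1'',\qquad f_l=-(h_l/k)'\quad(l=1,2).
$$

We have $h_1/k=\zeta/\bar F$, and $h_2$ vanishes near both endpoints. Thus $f_1$ and $f_2$ are bounded uniformly in $P$, and
$$\int_0^1f_l(\xi)\,k_\xi(a)\,d\xi=h_l(a).$$

Put $y=\varphi*x$ and $z_\xi=f_1(\xi)y''-f_2(\xi)y$. Two integrations by parts give

$$
\int_0^1k_\xi*z_\xi\,d\xi=h_1*y''-h_2*y=y+Py'.
$$

Since $P\le\delta$, Eq. (5) shows that this is within $C\sqrt\delta$ of $x$. It also gives $|z_\xi|\le C\delta^{-3/2}$. The filter $f_1\varphi''-f_2\varphi$ is bounded by $C\delta^{-3}$. Lemma A.1 therefore applies with $\delta$ a sufficiently large multiple of $(\log m/m)^{1/3}$.

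For the blockwise law, use the same slots with $n=L/K$. A rollout in cell $l$ has cutoff $l/n$, which fits every slot in cell $l+1$. Rounding cutoffs upward only increases $\alpha$, so Eq. (3) remains valid. Its last term satisfies $m/n\le m^{1/3}$. ∎

### A.3. Late cutoffs

**Proposition A.3.** *There is $C_2\ge2$ such that, if $\epsilon,\delta\in(0,1/2]$ and $\epsilon^2\delta^3\ge C_2\log m/m$, then*
$$\mathcal W(\nu_{\epsilon,\delta})\le C\sqrt{m\delta\log m}.$$

*Proof.* The hypothesis implies $\delta\ge m^{-1/3}\ge P$. We use full-length rollouts to make the correction and cut rollouts to cancel its echo.

Let $k_0(a)=a\bar F(a)\mathbf 1_{[0,1)}(a)$, and let $g$ be its classical second derivative on $(0,1)$, extended by zero. As a distribution,

$$
k_0''=\mathsf e_0+g-k_0'(1-)\,\mathsf e_1-k_0(1-)\,\mathsf e_1'.
$$

Define $\rho=\sum_{l\ge1}(-g)^{*l}$ on $[0,1]$, and set $\rho=0$ elsewhere. The $l$th term is at most $\|g\|_\infty^l/(l-1)!$, so $\rho$ is bounded. Also $g+\rho+g*\rho=0$ on $[0,1]$. It follows that

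$$
k_0''*(\mathsf e_0+\rho)=\mathsf e_0+\mathsf e_1*(\mu_0+\mu_1*\mathsf e_0'), \tag{6}
$$

where $\mu_0,\mu_1$ are finite signed measures on $[0,1]$ that depend only on $\eta$.

Put $\tilde x=\varphi*x$, $y=\varphi*\tilde x$, and

$$
u=(\mathsf e_0+\rho)*y'',\qquad
v(t)=-(\mu_0*\tilde x+\mu_1*\tilde x')(t-\delta),\qquad
b(a)=\varphi(a-1+\delta).
$$

Since $b*\mathsf e_\delta=\varphi*\mathsf e_1$, Eq. (6) gives $k_0*u+b*v=y$.

The function $b$ is supported inside $(1-\delta,1)$, where $k\ge c$. So $f=-(b/k)'$ satisfies $|f|\le C\delta^{-2}$ and
$$\int_{1-\delta}^1f(S)\,k(a)\mathbf 1\{a<S\}\,dS=b(a).$$
The quantile function is $q(\xi)=1-\delta+\delta\xi/\epsilon$ for $\xi\le\epsilon$, and $q(\xi)=1$ otherwise. Set

$$
z_\xi=\begin{cases}(\delta/\epsilon)\,f(q(\xi))\,v,&\xi\le\epsilon,\\[2pt] u/(1-\epsilon),&\xi>\epsilon.\end{cases}
$$

Then

$$
\int_0^1k_\xi*z_\xi\,d\xi=k*u+b*v=y+(k-k_0)*u.
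$$

The function $k-k_0$ has total variation at most $2P$. Moving one derivative onto it bounds the last term by $CP\sup|y'|\le C\sqrt\delta$. Also $|y-x|\le2\sqrt\delta$. This proves the second part of Eq. (2).

By Eq. (5), $|u|\le C\delta^{-3/2}$ and $|v|\le C\delta^{-1/2}$. Hence $|z_\xi|\le C/(\epsilon\delta^{3/2})$, which proves the first part when $C_2$ is large. The filter is supported on $[0,2]$ and is bounded by $C/(\epsilon\delta^3)\le m^2$. Apply Lemma A.1. ∎

*Proof of the upper bound in Theorem 2.* Put $\delta=C_2w^2\log m/m$. If $\delta>1/2$, use no truncation. Equation (4) then gives $\mathcal W\le Cw\log m$.

Otherwise $w<\sqrt m$, so $w\ge(m/\epsilon)^{1/3}$ and $w\ge1/D$. Take $\epsilon'=1/(w\delta)$. Then

$$
\epsilon'=\frac{m}{C_2w^3\log m}\le\frac\epsilon2,\qquad
\frac{\epsilon'\delta}2\le D,\qquad
\epsilon'^2\delta^3=\frac{C_2\log m}{m}.
$$

The law $\nu_{\epsilon',\delta}$ meets both constraints. Proposition A.3 bounds its overhead by $Cw\log m$. ∎

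## B. Lower Bounds

Fix a cutoff law and a scheduler, and let $\mathcal C=\mathbb E[mR-\mathcal A+\mathcal E]$. Since $\alpha\le3/2$, it suffices to bound $m\mathcal C/B$ from below. We may assume $\mathcal C<\infty$. We may also assume $\mathbb ER\le3B/m$, because otherwise $\mathcal C\ge B$.

Let $\mathcal F_t$ be the scheduler's information at time $t$, and let $a_i(t)$ be the age of rollout $i$. Memory processes are right-continuous and vanish outside $[0,R)$. For a random function $f$, write
$$\|f\|=\mathbb E\int_{\mathbb R}|f(t)|\,dt.$$

### B.1. Unpredictable memory

Fix $\delta\in[m^{-1/3},1/8]$. Let $Y(t)$ be the memory of active rollouts of age below $2\delta$. Each rollout contributes area at most $2\delta(P+\delta)$ to $Y$, so

$$
\int Y\le4B\delta^2. \tag{7}
$$

Define

$$
Z_t=\sum_{i\ \text{active at }t,\ a_i(t)\ge\delta}\big(P+a_i(t)+\delta\big)\,\mathbf 1\{M_i>a_i(t)+\delta\}.
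$$

This is the memory that the older active rollouts would hold at time $t+\delta$ if left undisturbed.

**Lemma B.1.**

*(a) There is $J_t\ge0$ with $\int J\le4\delta\mathcal E$ and $|U(t+\delta)-Y(t+\delta)-Z_t|\le J_t$.*

*(b) Given $\mathcal F_t$, the variable $Z_t$ is a sum of independent terms in $[0,2]$. Its conditional variance $\sigma_t^2$ satisfies*
$$\sigma_t^2\le Cm\delta,\qquad \mathbb E\int_0^R\sigma_t^2\,dt\ge cB\delta.$$

*Proof.* (a) Let $J_t$ be twice the total memory evicted or resumed during $(t,t+\delta]$. A rollout with no such event contributes equally to $Z_t$ and to $(U-Y)(t+\delta)$. Suppose a rollout has such an event at age $a$ and contributes to either quantity. Then $a\ge\delta$, and both contributions lie between $0$ and $P+a+\delta\le2(P+a)$. Finally, every resumption follows an eviction of the same size, which gives the integral bound.

(b) Given $\mathcal F_t$, the lengths of unfinished rollouts are independent, each conditioned to exceed its current age. A random term of age $a$ has squared size at most $4(P+a)$ and vanishes with probability at most $C\delta$. Summing and using $U\le m$ gives the upper bound.

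With probability at least $\bar F(1)/2$, a rollout has $S\ge1/2$ and reaches age $1/4$. It then spends active time $1/8$ at ages in $[1/8,1/4]$. Throughout that time it contributes at least $c\delta$ to $\sigma_t^2$. ∎

### B.2. The cube-root floor

*Proof of the lower bound in Theorem 1.* Take $\delta=\theta(\log m/m)^{1/3}$, where the small constant $\theta$ is chosen below. Since $U\le m$, Lemma B.1(a) gives

$$
(Z_t-m)^+\le J_t,\qquad (m-Z_t)^+\le m-(U-Y)(t+\delta)+J_t.
$$

The function $U-Y$ vanishes on $[0,\delta]$. Integrating and using Eq. (7) yields

$$
\mathbb E\int_0^R\Big[(m-Z_t)^++\frac{(Z_t-m)^+}{\delta}\Big]dt\le8\mathcal C+4B\delta^2. \tag{8}
$$

Condition on $\mathcal F_t$ and suppose $\sigma^2=\sigma_t^2\ge\log m$. Put $W=Z_t-\mathbb EZ_t$. For $|r|\le1$ we have $1+r+r^2/3\le e^r\le1+r+r^2$. Applying this to each independent term gives

$$
s^2\sigma^2/4\le\log\mathbb Ee^{sW}\le s^2\sigma^2\qquad(0\le s\le1/2).
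$$

Take $s=\sqrt{\log m}/(4\sigma)\le1/4$. Then $\mathbb Ee^{sW}\ge m^{1/64}$ and $\mathbb Ee^{2sW}\le m^{1/4}$. The Paley–Zygmund inequality shows that $e^{sW}\ge\frac12m^{1/64}$ with probability at least $\frac14m^{-1/4}$. For large $m$, this gives

$$
\Pr(W\ge r)\ge\delta,\qquad r=\sigma\sqrt{\log m}/32.
$$

If $\mathbb EZ_t\le m-r/2$, the first term in the bracket of Eq. (8) has conditional mean at least $r/2$. Otherwise the second term does.

Now use $\sigma_t\le C\sqrt{m\delta}$ and Lemma B.1(b). The left side of Eq. (8) is at least

$$
c\sqrt{\frac{\log m}{m\delta}}\ \mathbb E\int_0^R(\sigma_t^2-\log m)\,dt
\ \ge\ cB\sqrt{\frac{\delta\log m}{m}},
$$

because $\mathbb ER\le3B/m$ and $m\delta/\log m\to\infty$. The constant $c$ does not depend on $\theta$. Hence

$$
8\mathcal C\ge(c\sqrt\theta-4\theta^2)\,B\,(\log m/m)^{2/3}.
$$

Choosing $\theta$ small proves the bound, for every $B$. ∎

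### B.3. The echo at the max length

When few rollouts are cut, we show that the young memory $Y$ is nearly predictable from its own past. It then cannot offset the unpredictable part of $Z_t$.

Assume $B\ge m$. Write $\nabla f(t)=f(t+\delta)-f(t)$, and let $|f|_{\rm TV}$ be the total variation of $f$ on $\mathbb R$. We use the elementary bound
$$\int|\nabla f|\le\min\Big\{\delta|f|_{\rm TV},\ 2\int|f|\Big\}.$$
Put

$$
\Sigma=B\sqrt{\delta/m},\qquad d=\mathbb E\min(1-S,\delta).
$$

Define a finite signed measure $\Pi$ as follows. A start or resumption at time $s$ and age $a$ adds $\mathsf e_{s-a}/\bar F(a)$. An eviction subtracts the same expression. For a function $f$ of bounded variation that vanishes outside $[0,1)$, let

$$
U_f(t)=\sum_{i\ \text{active}}\frac{f(a_i(t))}{\bar F(a_i(t))}.
$$

Then $U=U_k$ and $Y=U_{k^y}$, where $k^y=k\mathbf 1_{[0,2\delta)}$. Since $P\le\delta$, we have $|k^y|_{\rm TV}\le C\delta$.

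**Lemma B.2 (Linear representation).**
$$\|\nabla(U_f-f*\Pi)\|\le C\,|f|_{\rm TV}\,(\Sigma+\mathbb E\mathcal E+Bd).$$

*Proof.* Let $N_i$ count the natural termination of rollout $i$ before its cutoff. Its intensity is $\eta(a_i)$ while the rollout is active. Let $\widetilde N_i$ be the compensated process.

During an uninterrupted run, $s-a_i(s)$ is constant. The process $\mathbf 1\{i\text{ active}\}/\bar F(a_i(s))$ has differential $-d\widetilde N_i(s)/\bar F(a_i(s))$. Summing over runs gives

$$
U_f(t)=\sum_{\text{events with }s\le t}\pm\frac{f(t-s+a)}{\bar F(a)}+X_f(t),
$$

$$
X_f(t)=-\sum_i\int_0^t\frac{f(t-s+a_i(s))}{\bar F(a_i(s))}\,d\widetilde N_i(s).
$$

Starts and resumptions have sign $+$. Evictions and stops at a cutoff have sign $-$. Stops at age $1$ contribute nothing. Thus $U_f-f*\Pi$ consists of three parts.

1. **Evictions and resumptions.** For an event at time $s$ and age $a$, the convolution $f*\Pi$ also includes the times $s-a\le t<s$. These contribute at most $Ca|f|_{\rm TV}$ in $L^1$. Their total contribution to the stated norm is at most $C|f|_{\rm TV}\mathbb E\mathcal E$.

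2. **Stops at a cutoff $S<1$.** Each contributes a function supported on an interval of length $1-S$, with variation at most $C|f|_{\rm TV}$. Their total contribution is at most $C|f|_{\rm TV}Bd$.

3. **Noise.** For fixed $s$, the function $t\mapsto f(t-s+a_i(s))\mathbf 1\{t\ge s\}$ has squared $L^2$ increment at most $C|f|_{\rm TV}^2\delta$ under $\nabla$. The compensators have total mass at most $CB$. The martingale isometry gives
$$\mathbb E\int(\nabla X_f)^2\le C|f|_{\rm TV}^2B\delta.$$
The support of $\nabla X_f$ has length at most $R+2$. By Cauchy–Schwarz and $\mathbb ER\le3B/m$, we get $\|\nabla X_f\|\le C|f|_{\rm TV}\Sigma$. ∎

**Lemma B.3 (Young memory is predictable).** *Put $\Xi=\|\nabla U\|+\Sigma+\mathbb E\mathcal E+Bd$. For every integer $j\ge1$,*
$$\|\nabla^jY\|\le C_j(\delta\,\Xi+B\delta^{j+2}).$$

*Proof.* Let $\mathrm dk$ and $\mathrm dk^y$ be the distributional derivatives, which are finite measures. Convolution is commutative, so
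$$\mathrm dk*(k^y*\Pi)=\mathrm dk^y*(k*\Pi).$$
Apply $\nabla$ and use Lemma B.2 for $k$ and for $k^y$. Since $|k^y|_{\rm TV}\le C\delta$,

$$
\|\mathrm dk*\nabla Y\|\le C\delta\,\Xi. \tag{9}
$$

Now $\mathrm dk=P\mathsf e_0-k(1-)\mathsf e_1+k'$, where $k'$ is the classical derivative on $(0,1)$, extended by zero. For large $m$ we have $k(1-)-P\ge c$. This is the step that uses the positive probability of reaching the max length. Also $k'$ has bounded variation, so $\int|\nabla k'|\le C\delta$.

The triangle inequality and Eq. (9) give

$$
c\|\nabla^jY\|\le\|\mathrm dk*\nabla^jY\|+\|(\nabla k')*\nabla^{j-1}Y\|
\le C2^j\delta\,\Xi+C\delta\|\nabla^{j-1}Y\|.
$$

Induct on $j$, starting from Eq. (7). ∎

*Proof of the lower bound in Theorem 2.* The quantity
$$\widehat Y_t=Y(t+\delta)-\nabla^jY(t-(j-1)\delta)$$
is a linear combination of values of $Y$ at times at most $t$. So $G_t=U(t)-\widehat Y_t$ is $\mathcal F_t$-measurable. By Lemma B.1(a),

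$$
\|Z-G\|\le4\,\mathbb E\mathcal E+\|\nabla U\|+\|\nabla^jY\|. \tag{10}
$$

Given $\mathcal F_t$, the centered variable $W=Z_t-\mathbb EZ_t$ has fourth moment at most $3\sigma_t^4+4\sigma_t^2$. Jensen's and Hölder's inequalities give, conditionally,

$$
\mathbb E|Z_t-G_t|\ge\tfrac12\mathbb E|W|\ge\frac{\sigma_t^2}{2\sqrt{3\sigma_t^2+4}}\ge\frac{c\,\sigma_t^2}{\sqrt{m\delta}}.
$$

Integrating and using Lemma B.1(b) shows that $\|Z-G\|\ge c\Sigma$.

The function $m\mathbf 1_{[0,R)}-U$ is nonnegative with integral $mR-\mathcal A$. Hence $\|\nabla U\|\le2\mathcal C+2m\delta$. Combining these bounds with Eq. (10) and Lemma B.3 gives

$$
\Big[c-C_j\big(\delta+d\sqrt{m\delta}+\delta^j\sqrt m\big)\Big]\Sigma\le C_j(\mathcal C+m\delta). \tag{11}
$$

Set $j=\lceil1/(1-2\beta)\rceil$, $w'=\min\{w,m^\beta\}$, and $\delta=\theta^2w'^2/m$. Here $\theta\in(0,1)$ is a small constant depending on $j$ and $\eta$. If $\delta<m^{-1/3}$, then $\theta w'<m^{1/3}$, and Theorem 1 already gives the claim.

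Otherwise $m^{-1/3}\le\delta\le m^{2\beta-1}$. Thus $\delta$ and $\delta^j\sqrt m$ tend to zero uniformly. Also $d\le\min\{\epsilon\delta,D\}$, and at least one of two cases holds:

- If $w'\le(m/\epsilon)^{1/3}$, then $d\sqrt{m\delta}\le\epsilon\theta^3w'^3/m\le\theta^3$.
- If $w'\le1/D$, then $d\sqrt{m\delta}\le D\theta w'\le\theta$.

For small $\theta$ and large $m$, the bracket in Eq. (11) is therefore at least $c/2$. Multiply by $m/B$ and let $B\to\infty$. This gives
$$\mathcal W(\nu)\ge c_\beta\sqrt{m\delta}=c_\beta\theta w'$$
for every law meeting the two constraints. ∎
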